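# Beyond the Halving Bound: Tight Label Complexity for Active Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active RLHF chooses which prompts and responses to send to an annotator. The guarantee of Das et al. for this problem grows with a nonlinearity constant $\kappa$, so it becomes vacuous as the annotator becomes more consistent. We determine the label complexity in this regime in terms of the pool of prompts. Let $d$ be the reward dimension, and let $V$ be the number of comparisons needed to *verify* a correct answer. The classical halving method *learns* an answer with $\tilde O(dV)$ comparisons. We show that $\tilde O(V+d\sqrt V)$ comparisons suffice on every pool, and that for all $V\ge d\ge3$ some pool requires $\Omega(V+d\sqrt V)$. As a consequence, we obtain a polynomial-time pool-based active learner for linear separators that is within a factor $\tilde O(\sqrt d)$ of optimal, improving the factor $\tilde O(d)$ of greedy methods. We also give a guarantee under the Bradley–Terry–Luce model in which no term depends polynomially on $\kappa$.

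## 1 Introduction

Preference labels are expensive, and a learner that holds a pool of prompts can choose which ones to pay for. Das, Chakraborty, Pacchiano and Ray Chowdhury [1] asked how many labels are needed to find a near-optimal response for *every* prompt. For linear rewards under the Bradley–Terry–Luce (BTL) model, their algorithm APO has sub-optimality gap $\tilde O(d\sqrt{\kappa/T})$ after $T$ labels. They left the role of $\kappa$ open.

The constant $\kappa$ is exponential in the reward range, and it is infinite for an annotator who never errs. Such an annotator reveals the sign of a reward difference but not its size. The cost of learning then depends on how much one comparison implies about the others, which is a property of the pool.

A natural benchmark is the *verification number* $V$: how many comparisons a learner who had guessed the reward would need to prove its answer correct. The classical method guesses a central parameter, tries to verify it, and discards a constant fraction of the parameter set after each failure. This takes $\tilde O(d)$ attempts of cost $V$ each. We show that this product is not the right answer, and we find the right one.

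### 1.1 Overview of Main Results

Throughout, $N$ is the number of prompt–response pairs, $S$ bounds the parameter norm, and $\gamma$ is a lower bound on the reward difference in any comparison.

**Result 1 (Lower bound).** For all $V\ge d\ge3$, some pool with verification number at most $V$ requires $\Omega(V+d\sqrt V)$ labels. It has polynomial size, two responses per prompt, and a Euclidean ball as its parameter set.

So learning can be polynomially more expensive than both $V$ and $d$. Our algorithm, *Spot-Check and Sweep* (SCS), shows that this is the largest possible separation.

**Result 2 (Matching upper bound).** On every pool, SCS uses $O\big(V\log N+d\sqrt V\log(S/\gamma)\big)$ labels in expectation.

When $V\ge d^2$, learning therefore costs only logarithmically more than verifying. With two responses per prompt, the problem includes pool-based active learning of linear separators.

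**Result 3 (Linear separators).** A polynomial-time algorithm labels any pool using $O\big(\log N+\sqrt d\log(S/\gamma)\big)$ times the optimal worst-case number of labels.

**Result 4 (No margin).** Without a margin, $O((V+d^2)\log N)$ noiseless labels suffice. For a parameter drawn from a log-concave prior, $\tilde O(V+d)$ suffice. Under BTL noise, gap $\varepsilon$ needs $\tilde O(d/\varepsilon^2+V_{\rm BTL}+d^3)$ labels, where $V_{\rm BTL}$ is a version of $V$ that does not depend on $\varepsilon$.

### 1.2 Comparison with Prior Work

Several works reduce the dependence on $\kappa$ when prompts are sampled and performance is averaged over them [2,3], or when the objective is regret [4]. Experimental design gives instance-dependent bounds for logistic models [5,6]. These rely on the curvature of the link, which vanishes for a noiseless annotator. We keep the worst-prompt objective of [1].

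The number $V$ is a form of teaching dimension [7]. Bounds of the form "certificate size times log-cardinality" appear in Hegedüs [8] and Hanneke [9]. Greedy selection of queries is within a factor $O(d\log N)$ of optimal [10], and its polynomial-time version for linear separators is within $O(d\log(1/\gamma))$ [11]. The decision-estimation framework has a gap of the same product form, which Chen et al. [12] list among its main open questions. To our knowledge, Result 3 is the first polynomial-time guarantee for arbitrary pools whose ratio is sublinear in $d$.

Other routes around the factor $d$ use richer queries [13], assumptions on how the pool is drawn [14], or the star number [15]. The star number can be much larger than $V$. For sorting $d$ items, it is at least $\lfloor d^2/4\rfloor$, while $V=d-1$.

We borrow several tools. Learning by cutting planes goes back to Maass and Turán [16], and our reweighting follows Clarkson [17]. Huang, Kannan and Khanna [18] combined convex geometry with a square-root tradeoff for generalized sorting. The flags in our lower bound are inspired by cheat sheets [19]. The new step is to run a separate cutting-plane method for every possible mistake, and to advance all of them with one shared set of labels.

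## 2 Problem Setup

There are finite sets $\mathcal X$ of prompts and $\mathcal A$ of responses, with $|\mathcal A|\ge2$ and $N=|\mathcal X||\mathcal A|$. Rewards are $r_\theta(x,a)=\phi(x,a)^\top\theta$. The features satisfy $\|\phi(x,a)\|\le1$ and are distinct within each prompt. The unknown $\theta^*$ lies in a known convex body $\Theta\subset\mathbb R^d$ inside the ball of radius $S\ge1$.

A *comparison* is a vector $z=\phi(x,a)-\phi(x,a')$ with $a\ne a'$. A parameter is *generic* if $z^\top\theta\neq0$ for every comparison. Unless stated otherwise, $\theta^*$ is generic, and asking $z$ returns the label $\operatorname{sign}(z^\top\theta^*)$.

**Performance Measure.** Write
$$\operatorname{gap}_\theta(x,a)=\max_{a'}r_\theta(x,a')-r_\theta(x,a).$$
As in [1], the gap of a policy $\pi$ is $\max_x\operatorname{gap}_{\theta^*}(x,\pi(x))$. An *$\varepsilon$-shortlist* assigns to each prompt a set of responses that contains the best one and whose members all have gap at most $\varepsilon$. Any selection from it is a policy with gap at most $\varepsilon$.

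For each $(x,a)$ and $a'\ne a$, define the convex sets
$$O_{x,a}=\{\theta\in\Theta: a\text{ is the unique best response to }x\},$$
$$B_{x,a,a'}=\{\theta\in\Theta: r_\theta(x,a')-r_\theta(x,a)>\varepsilon\}.$$
Dropping $a$ is a mistake on the first set, and keeping it is a mistake on the second.

**Definition 1 (Verification number).** Let $\bar\theta\in\Theta$ be generic. Let $C$ be a set of comparisons, oriented so that $z^\top\bar\theta>0$, and put
$$R(C)=\{\theta\in\Theta:z^\top\theta>0\text{ for all }z\in C\}.$$
We call $C$ a *certificate* for $\bar\theta$ if, for every $(x,a)$, the region $R(C)$ misses $O_{x,a}$ or misses all the sets $B_{x,a,a'}$. The verification number $V_\varepsilon$ is the least integer such that every generic $\bar\theta\in\Theta$ has a certificate of at most that size.

The set of all comparisons is a certificate, so $V_\varepsilon\le V_0\le N^2$.

## 3 Lower Bounds

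**Proposition 1.** On every pool, a learner that always returns an $\varepsilon$-shortlist uses at least $V_\varepsilon$ labels for some generic $\theta^*$.

*Proof.* Suppose a run on $\bar\theta$ asks the set $C$. The same run occurs for every generic $\theta\in R(C)$, so its output is correct for all of them. The sets $R(C)$, $O_{x,a}$ and $B_{x,a,a'}$ are relatively open in $\Theta$, so any nonempty intersection of them contains a generic point. Hence $C$ is a certificate for $\bar\theta$. ∎

The next bound can be much larger. It applies even to randomized learners that may err and only have to return a policy. We say that $\theta$ has *margin* $\gamma$ if $|z^\top\theta|\ge\gamma$ for every comparison.

**Theorem 1 (Lower bound).** For all integers $V\ge d\ge3$, there are a pool with $|\mathcal A|=2$, a ball $\Theta\subset\mathbb R^d$, and numbers $\varepsilon\ge\gamma>0$ such that:

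1. $V_\varepsilon\le V$, and both $N$ and $S/\gamma$ are at most $V^{O(1)}$.
2. Suppose a learner returns a policy with gap at most $2\varepsilon$, with probability at least $2/3$, for every $\theta^*\in\Theta$ of margin $\gamma$. Then for one such $\theta^*$ it uses $\Omega(V+d\sqrt V)$ labels in expectation.

*Proof (Sketch).* There are $p$ chains, each with $L$ hidden symbols from an alphabet of size $p$. One chain is real and the others are decoys. Finding a symbol costs about $p$ labels, and recognizing a decoy requires a constant fraction of its symbols. Learning therefore costs $Lp^2$.

The real chain is encoded one-hot, in $Lp$ dimensions. Each decoy is encoded by moments, in $O(L)$ dimensions, so $d=O(Lp)$. The two encodings give the same labels, but their averages behave differently. This lets a verifier dismiss each decoy with $O(p)$ comparisons, so $V=O(p^2)$. Appendix A gives the full proof. ∎

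## 4 Our Approach: Spot-Check and Sweep

A *center* of a bounded convex set is an interior point such that every hyperplane through it leaves at most $2/3$ of the volume on each side. By Fact 1 in Appendix E, all points near the centroid are centers. In particular, generic centers exist.

An *item* is a triple $(x,a,a')$ with $a\neq a'$. It owns two sets, $O_{x,a}$ and $B_{x,a,a'}$, and keeps a working copy of each. The item is *closed* once it has *ruled out* one of its sets. A set of volume zero is ruled out at the start. An oriented comparison $z$ *passes* if its label is positive, and *fails* otherwise.

**Algorithm 1: SCS.** The inputs are $\varepsilon$, $\gamma$ and an integer $V\ge\max(V_\varepsilon,1)$. Set
$$M=\lfloor d\log_{3/2}(8S/\gamma)\rfloor+1,\qquad m=\lceil\sqrt V\rceil,\qquad k=\lceil M/m\rceil.$$
Start with $P=\Theta$ and a counter $n_i=0$ for each item $i$. While some item is open, run the following round.

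1. **Guess.** Take a generic center $\bar\theta$ of $P$ and a certificate $C$ for it with $|C|\le V$.
2. **Plan.** For each open item $i$, select one of its sets that misses $R(C)$. Let $K_i$ be a temporary copy of that set's working copy, and let $J_i=\emptyset$. Repeat $m$ times: take a center $c$ of $K_i$, choose $z\in C$ with $z^\top c\le0$, add $z$ to $J_i$, and replace $K_i$ by $K_i\cap\{z^\top\theta\ge z^\top c\}$.
3. **Spot-check.** Draw an open item $i$ with probability proportional to $2^{-n_i}$, and ask all of $J_i$.
4. **Sweep.** With probability $m/V$, ask all of $C$. In that case, for each open item $i$ whose list $J_i$ passes entirely, replace the selected working copy by $K_i$ and increase $n_i$ by one. When a working copy has been replaced $k$ times, rule out its set.
5. **Cut.** If some $z$ asked in this round failed, replace $P$ by $P\cap\{z^\top\theta\le z^\top\bar\theta\}$.

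At the end, keep response $a$ at prompt $x$ unless some item ruled out $O_{x,a}$.

The comparison required in Step 2 exists because $c\in\Theta\setminus R(C)$. Step 2 uses no labels.

### 4.1 Label Complexity of SCS

**Assumption 1 (Margin).** The parameter $\theta^*$ has margin $\gamma>0$.

**Theorem 2 (Upper bound).** Under Assumption 1, for every $\varepsilon\ge0$, SCS returns an $(\varepsilon+\gamma/2)$-shortlist with probability one. For $\varepsilon=0$ it returns exactly the optimal policy. Its expected number of labels is
$$O\big(V\log N+d\sqrt V\,\log(8S/\gamma)\big).$$

Theorem 1 shows that this bound is tight up to logarithmic factors for all $V\ge d\ge3$.

*Proof (Sketch).* Suppose most of the weight is on items whose lists contain a failing comparison. Then the spot-check probably finds a failure at cost $m$, and there are fewer than $M$ rounds with a failure. Otherwise, a sweep of cost $V$ advances most items by $m$ cuts at once, and $O(M/m+\log N)$ such sweeps close every item. The total is $O(mM+VM/m+V\log N)$. Appendix B gives the full proof. ∎

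**Remark 1 (Noise and unknown $V$).** Suppose each label is independently correct with probability at least $1/2+\xi$. Replace it by a stored majority vote of $O(\xi^{-2}\log(N/\delta))$ labels, and halt after $M$ cuts of $P$. The output is then correct with probability $1-\delta$, and the link function need not be known. Under BTL one may take $\xi=\sigma(\gamma)-1/2$, where $\sigma$ is the sigmoid.

If $V_\varepsilon$ is unknown, restart with $V$ multiplied by four whenever Step 1 needs a larger certificate. The costs form a geometric sum.

**Corollary 1 (Linear separators).** Let $z_1,\dots,z_n$ be unit vectors spanning $\mathbb R^d$. Let OPT be the least worst-case number of labels with which a deterministic learner finds every $\operatorname{sign}(z_j^\top\theta)$, over all generic $\theta$. For a unit vector $\theta^*$ of margin $\gamma$, a randomized algorithm finds all these signs with probability $1-\delta$. It runs in expected time $\operatorname{poly}(n,d,\log\frac1\gamma,\log\frac1\delta)$, and its expected number of labels is
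$$O\big(\mathrm{OPT}\log(2n)+d\sqrt{\mathrm{OPT}}\log(8/\gamma)\big)\le O\big(\log(2n)+\sqrt d\,\log(8/\gamma)\big)\cdot\mathrm{OPT}.$$

### 4.2 Generalization Beyond the Margin Assumption

**Theorem 3 (Noiseless labels without a margin).**

(a) There is a learner that, for every generic $\theta^*$, returns an $\varepsilon$-shortlist using $O((V_\varepsilon+d^2)\log N)$ labels in expectation.

(b) If $\theta^*$ is drawn from a known log-concave density on $\Theta$, there is a learner that finds the optimal policy with probability $1-\delta$ using $O(V_0\log(N/\delta)+d\log N)$ labels in expectation.

By Proposition 1, part (a) is optimal among error-free learners up to $O(\log N)$ on *every* pool with $V_\varepsilon\ge d^2$. Appendix C proves both parts.

We now turn to the BTL model of [1], where asking $z$ returns a positive label with probability $\sigma(z^\top\theta^*)$. Near-ties cannot be resolved cheaply, but their sizes can be estimated.

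Given $\bar\theta\in\Theta$, call $z$ *close* if $|z^\top\bar\theta|\le2$, and *clear* if $z^\top\bar\theta>2$. For a set $C$ of clear comparisons, put
$$R'(C)=\{\theta\in\Theta:\ z^\top\theta\ge1\text{ for all }z\in C,\ \ |z^\top(\theta-\bar\theta)|\le\tfrac12\text{ for all close }z\}.$$
Call $C$ a *BTL certificate* if each $(x,a)$ has gap at least $1/2$ throughout $R'(C)$, or gap at most $4$ throughout $R'(C)$. The set of all clear comparisons qualifies. Let $V_{\rm BTL}$ be the maximum over $\bar\theta\in\Theta$ of the smallest size of a BTL certificate.

**Theorem 4 (BTL model).** For $\varepsilon,\delta\in(0,1)$, there is a learner that, for every $\theta^*\in\Theta$, returns a policy with gap at most $\varepsilon$ with probability $1-\delta$. Its expected number of labels is
$$O\Big(\frac{d\log(N/\delta)}{\varepsilon^2}\Big)+(V_{\rm BTL}+d^3)\cdot\operatorname{polylog}(N,S,d,1/\delta).$$

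The reward range enters only through a logarithm and the geometric quantity $V_{\rm BTL}$. Appendix D gives the proof.

## 5 Conclusion

For a consistent annotator, the worst-case cost of active preference optimization on pools with verification number $V\ge d$ is $\tilde\Theta(V+d\sqrt V)$. This replaces the classical bound $\tilde O(dV)$.

Two questions remain. Our lower bound uses $\varepsilon>0$, so we do not know whether $d\sqrt V$ is necessary for exact labeling with two responses. We also prove polynomial running time only in the setting of Corollary 1. In general, SCS needs a subroutine that finds small certificates.

# Appendix

## A Proof of Theorem 1

Fix an integer $p\ge40$ and an even integer $L$ with $2\le L\le p$. We build an instance of dimension at most $6Lp$ with $V_\varepsilon\le12p^2$ that requires $\Omega(Lp^2)$ labels.

### A.1 The Instance

A *world* consists of a real chain $h^*\in[p]$, a key $W\in[p^2]$, and symbols $v_{h,l}\in[p]$ for each chain $h\in[p]$ and level $l\in[L]$. Let $c_l=1$ for odd $l$ and $c_l=p$ for even $l$. Define
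$$\chi_h=\mathbf 1\{h\ne h^*\},\qquad u_{l,v}=\mathbf 1\{v_{h^*,l}=v\},\qquad s_{h,l}=\sum_{j\le l}c_jv_{h,j}.$$
The parameter of a world is the vector listing
$$1,\ \ W,\ \ W^2,\ \ \chi_h,\ \ u_{l,v},\ \ \chi_hv_{h,l},\ \ \chi_hv_{h,l}^2,\ \ \chi_hs_{h,l},\ \ \chi_hs_{h,l}^2 .$$
It has $d_0=3+p+5Lp\le6Lp$ coordinates, all in $[0,p^6]$. Let $\Theta$ be the ball of radius $S=p^8$, which contains every world.

We read the expressions below as linear forms on $\mathbb R^{d_0}$. Squares are expanded in the listed coordinates, and constants multiply the first coordinate $\theta_0$. Put
$$D_{h,l,v}=\chi_h(v_{h,l}-v)^2,\qquad E_{h,l,s}=\chi_h(s_{h,l}-s)^2,\qquad Z_w=(W-w)^2 .$$
Here $s_{h,0}=0$, so $E_{h,0,0}$ is the zero form. Below, the indices range over $v\in[p]$, $0\le s\le p^3$ and $w\in[p^2]$.

There are three informative families of forms.

| Name | Form | Negative in a world exactly when |
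|---|---|---|
| symbol test | $f_{h,l,v}=\frac1{2p}-u_{l,v}-\chi_h+p^6D_{h,l,v}$ | $v_{h,l}=v$ |
| flag | $g_{h,s}=\frac14-\chi_h+E_{h,L,s}$ | $h\ne h^*$ and $s_{h,L}=s$ |
| target | $t_{h,w}=\chi_h+Z_w-p^{-10}$ | $(h,w)=(h^*,W)$ |

Each has absolute value at least $p^{-10}$ in every world.

The following forms, which we call *laws*, are nonnegative in every world:

- (a) $p^6\pm\theta_i$, for each coordinate $i$;
- (b) $2-u_{l,v}-\chi_h$;
- (c) $\chi_h+\chi_{h'}-1$, for $h\ne h'$;
- (d) $Z_w$ and $E_{h,L,s}$;
- (e) $p^9\chi_h-\frac12-\sum_vf_{h,l,v}$;
- (f) $(1+\frac1L)E_{h,l-1,s}+(L+1)p^2D_{h,l,v}-E_{h,l,s+c_lv}$.

For (e), use $\sum_vu_{l,v}=1$ and $D_{h,l,v}\le p^2\chi_h$. For (f), use $(y+y')^2\le(1+\frac1L)y^2+(L+1)y'^2$.

Let $\eta=p^{-12}$ and $\mathcal R=\{\lambda+\eta\theta_0:\lambda\text{ a law}\}$. Every form in $\mathcal R$ has coefficient $\ell_1$-norm at most $p^{10}$, and every target has $\ell_1$-norm at most $p^5$. We add two more families, whose members are at least $\eta$ in every world.

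- *Checks:* $\theta_0$, and $\lambda+3\eta\theta_0$ for each law $\lambda$.
- *Rulers:* $\beta+c\alpha$ and $\beta+c\alpha+p^{-20}\theta_i$, for all $\alpha,\beta\in\mathcal R$, all coordinates $i$, and all multiples $c$ of $p^{-55}$ in $[0,p^{11}]$.

Each form in these five families gives one prompt. One response has feature $0$. The other has the form's coefficient vector, multiplied by $p^{-5}$ for targets and by $p^{-50}$ otherwise.

Set $\varepsilon=p^{-16}$ and $\gamma=p^{-62}$. The pool has size $p^{O(1)}$, and every world has margin $\gamma$. All forms have $\ell_1$-norm at most $p^{22}$. So at a non-target prompt the reward difference is at most $p^{-20}\le\varepsilon$ throughout $\Theta$, and both responses may be kept.

### A.2 Small Certificates

**Lemma 1.** $V_\varepsilon\le12p^2$.

*Proof.* Fix a generic $\bar\theta$. It suffices to find $C$ such that, on $R(C)$, each target prompt has a constant sign or a reward difference of magnitude at most $\varepsilon$. This property is unchanged when $\bar\theta$ is negated or positively rescaled. We may therefore assume $\bar\theta_0>0$.

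**Case 1: every law satisfies $\lambda(\bar\theta)\ge-2\eta\bar\theta_0$.** Put the check $\theta_0$ and the checks of all $Z_w$ in $C$. We will only determine signs, so we normalize both $\bar\theta$ and points of $R(C)$ to have first coordinate $1$. Then $Z_w>-3\eta$ on $R(C)$.

By (c), at most one chain has $\chi_h(\bar\theta)<0.4$. Put all $p^2$ targets of that chain in $C$. For each other chain $h$, we add at most $p+1$ comparisons that force $\chi_h>p^{-9}/3$ on $R(C)$. This suffices, because then
$$t_{h,w}>p^{-9}/3-3\eta-p^{-10}>0\quad\text{for all }w.$$

Suppose first that some level $l$ has $f_{h,l,v}(\bar\theta)>0$ for every $v$. Add these $p$ tests and the check of law (e) for $(h,l)$. On $R(C)$ they give $p^9\chi_h>\frac12-3\eta>\frac13$.

Otherwise, each level $l$ has a symbol $\bar v_l$ with $f_{h,l,\bar v_l}(\bar\theta)<0$. By (b), $D_{h,l,\bar v_l}(\bar\theta)\le3p^{-6}$. Let $\bar s_l=\sum_{j\le l}c_j\bar v_j$. At $\bar\theta$, law (f) gives
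$$E_{h,l,\bar s_l}\le(1+\tfrac1L)E_{h,l-1,\bar s_{l-1}}+3(L+1)p^{-4}+2\eta .$$
Starting from $E_{h,0,0}=0$, we obtain
$$E_{h,L,\bar s_L}(\bar\theta)\le eL\big(3(L+1)p^{-4}+2\eta\big)<0.1.$$
Hence $g_{h,\bar s_L}(\bar\theta)<0.25-0.4+0.1<0$. Add this flag and the check of $E_{h,L,\bar s_L}$. On $R(C)$ they give $\chi_h>\frac14-3\eta$.

In total, $|C|\le1+2p^2+p(p+1)\le4p^2$.

**Case 2: some law has $\lambda(\bar\theta)<-2\eta\bar\theta_0$.** Normalize so that $\|\bar\theta\|_\infty=1$, and choose $j$ with $|\bar\theta_j|=1$. One of the laws (a) for $j$ gives $\alpha\in\mathcal R$ with $\alpha(\bar\theta)\ge1$.

There is also $\beta\in\mathcal R$ with $\beta(\bar\theta)\le-p^{-19}$. If $\bar\theta_0\le p^{-7}$, use the other law (a) for $j$. Otherwise use the violated law.

Consider the $d_0+1$ families of rulers built from this $\alpha$ and $\beta$. At $\bar\theta$, each family is negative at $c=0$ and positive at $c=p^{11}$. From each family, put in $C$ the two consecutive rulers between which the sign changes. Then $|C|\le2(d_0+1)\le12p^2$.

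For $\theta\in R(C)$, subtracting two consecutive rulers shows that $\alpha(\theta)>0$. Each ratio $\beta/\alpha$ and $(\beta+p^{-20}\theta_i)/\alpha$ lies in an interval of length $p^{-55}$ that also contains its value at $\bar\theta$. Therefore
$$\Big\|\frac{\theta}{\alpha(\theta)}-\frac{\bar\theta}{\alpha(\bar\theta)}\Big\|_\infty\le2p^{-35}.$$
For each target $t$, the values of $t/\alpha$ at $\theta$ and at $\bar\theta$ thus differ by at most $2p^{-30}$.

If $|t(\bar\theta)|/\alpha(\bar\theta)>2p^{-30}$, the sign of $t$ is constant on $R(C)$. Otherwise we use $\alpha(\theta)\le p^{10}S=p^{18}$, which bounds the reward difference by $p^{-5}\cdot4p^{-30}\cdot p^{18}\le\varepsilon$. ∎

### A.3 Learning Is Expensive

**Lemma 2.** In a uniformly random world, a learner that asks at most $T=Lp^2/10^4$ comparisons achieves gap at most $2\varepsilon$ with probability less than $1/6$.

*Proof.* We may fix the learner's randomness. Target prompts have reward differences at least $p^{-15}>2\varepsilon$, so a successful policy identifies $(h^*,W)$. Checks and rulers give no information.

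Define a *null run* as follows. Symbol tests are answered truthfully. Targets are always answered positive. The flag $g_{h,s}$ is answered negative exactly when $s=s_{h,L}$, and we call this the *matching flag* of chain $h$.

The null run is independent of $(h^*,W)$. It agrees with the true run until it asks $t_{h^*,W}$ or the matching flag of $h^*$. Hence
$$\Pr[\text{success}]\le\frac{T+1}{p^3}+\frac1p\,\mathbb E[\text{number of chains whose matching flag the null run asks}].\tag{1}$$

Let $b=Lp/1000$. At most $T/b=p/10$ chains receive more than $b$ symbol and flag queries. Fix a chain $h$. We bound the probability that its matching flag is among its first $\lfloor b\rfloor$ queries. For this purpose we may answer all flags of $h$ as positive, since this changes nothing before the matching flag is asked.

Call a symbol of $h$ *revealed* once a test finds it or it has received at least $p/2$ tests. In the analysis we condition on revealed values. The unrevealed symbols are then independent, and each is uniform on more than $p/2$ values.

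A test finds an unrevealed symbol with probability at most $2/p$. So the first $\lfloor b\rfloor$ queries reveal at most $4b/p$ symbols in expectation. By Markov's inequality, they reveal at least $L/2$ symbols with probability at most $8b/(Lp)$.

While fewer than $L/2$ symbols are revealed, some odd level and some even level are unrevealed. The map $(v,v')\mapsto v+pv'$ is injective on $[p]^2$. So each flag query matches with conditional probability at most $4/p^2$.

The probability for chain $h$ is therefore at most $8b/(Lp)+4b/p^2\le0.012$. By (1), the success probability is at most $0.001+0.1+0.012<1/6$. ∎

A learner with success probability $2/3$ must thus ask more than $T$ comparisons with probability at least $1/2$. Its expected cost in some world is $\Omega(Lp^2)$.

**Choice of parameters.** Let $p=\lfloor\sqrt{V/12}\rfloor$. If $p\ge40$ and $d\ge12p$, take the largest even $L\le\min\{p,d/(6p)\}$, and pad with unused coordinates. Since $d\le V$, we have $Lp^2=\Omega(d\sqrt V)$. Also $d\sqrt V=\Omega(V)$ in this case.

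In all other cases $d\sqrt V=O(V)$. Use the parameters $(1,W,W^2)$ for $W\in[V]$, padded with zeros, and the $V$ forms $(W-w)^2-\frac12$. Rescale the forms to have norm at most one, and take $\varepsilon=\gamma$ to be a third of the smallest reward difference. This pool has $V$ prompts, so $V_\varepsilon\le V$. A learner with $T$ queries identifies a uniform $W$ with probability at most $(T+1)/V$. Hence $\Omega(V)$ labels are necessary. ∎

## B Proofs of Theorem 2 and Corollary 1

**Correctness.** Define
$$\Theta^*=\theta^*+\frac{\gamma}{8S}(\Theta-\theta^*)\subseteq\Theta .$$
By the choice of $M$,
$$\operatorname{vol}\Theta^*>(2/3)^M\operatorname{vol}\Theta.\tag{2}$$
Every $\theta\in\Theta^*$ satisfies $|z^\top(\theta-\theta^*)|\le\gamma/2$ for every comparison. In particular, it gives the same labels as $\theta^*$.

Suppose one of an item's sets contains $\Theta^*$. Every cut retained in its working copy comes from a passing comparison $z$. On $\Theta^*$ we have $z^\top\theta>0\ge z^\top c$, so the working copy continues to contain $\Theta^*$.

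Each replacement multiplies the volume of the working copy by at most $(2/3)^m$. Since $km\ge M$, making $k$ replacements would contradict (2). Thus *a set containing $\Theta^*$ is never ruled out*.

If $a$ is best at $x$, then $\Theta^*\subseteq O_{x,a}$, so $a$ is kept. If $a$ has gap greater than $\varepsilon+\gamma/2$, then $\Theta^*\subseteq B_{x,a,a'}$ for the best response $a'$. The item $(x,a,a')$ can then close only by ruling out $O_{x,a}$, so $a$ is dropped. For $\varepsilon=0$ this removes every suboptimal response, because each has gap at least $\gamma$.

**Failures.** If $z$ fails, then $z^\top\theta<0<z^\top\bar\theta$ on $\Theta^*$. Hence $P$ always contains $\Theta^*$. Each round with a failure multiplies $\operatorname{vol}P$ by at most $2/3$. By (2), there are fewer than $M$ such rounds.

**Cost.** Let $\Phi=\sum_{i\text{ open}}2^{-n_i}$, which never increases. After Step 2, call an item *clean* if every comparison in $J_i$ would pass. Call the round *clean* if clean items carry at least half of $\Phi$, and *dirty* otherwise. This classification is fixed before the random choices in Steps 3 and 4.

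In a dirty round, the spot-check finds a failure with conditional probability greater than $1/2$. So the expected number of dirty rounds is at most $2M$.

A sweep in a clean round multiplies $\Phi$ by at most $3/4$. Initially $\Phi\le N^2$. An open item has $n_i<2k$, so $\Phi\ge4^{-k}$ until the algorithm stops. The number of sweeps in clean rounds is therefore at most
$$G=1+\log_{4/3}(N^24^k)=O(\log N+M/m).$$
Each round sweeps with conditional probability $m/V$. So the expected number of clean rounds is at most $GV/m$. In particular, SCS stops almost surely.

A round uses at most $m+(m/V)V=2m$ labels in conditional expectation. The expected total is at most
$$2m\Big(2M+\frac{GV}{m}\Big)=O\Big(mM+\frac{VM}{m}+V\log N\Big)=O(M\sqrt V+V\log N).$$
This proves Theorem 2. ∎

If SCS is halted after $M$ cuts of $P$, this cost bound holds for any fixed assignment of labels, whether correct or not. We use this whenever a subroutine may err.

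**Proof of Corollary 1.** Give prompt $j$ the features $z_j$ and $0$. Take $\Theta$ to be the unit ball and $\varepsilon=0$.

A certificate must determine every sign, so it must define the cell of $\bar\theta$ in the hyperplane arrangement. A smallest certificate has one comparison per facet of this cell, and linear programming finds it. The $z_j$ span $\mathbb R^d$, so each cell has at least $d$ facets. With Proposition 1, this gives $d\le V_0\le\mathrm{OPT}$.

Every body in SCS is a ball or half-ball cut through successive centers. So Fact 3 computes all centers in polynomial time. Apply Theorem 2 with the restarts of Remark 1. ∎

## C Proof of Theorem 3

By Fact 2, the number $H$ of sign patterns of generic parameters satisfies $\log H=O(d\log N)$.

**Part (a).** Write $V=\max(V_\varepsilon,1)$, and maintain the set of sign patterns consistent with the labels so far.

Before each round, ask comparisons for as long as one exists whose minority sign has frequency at least $1/(d+1)$ in this set. Each such query removes at least that fraction of the patterns. So there are at most $(d+1)\log H$ of them overall.

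When no such comparison remains, any $d+1$ majority signs hold together at some point of $\Theta$. By Helly's theorem, some generic $\bar\theta\in\Theta$ has all the majority signs. Let $C$ be a certificate for it with $|C|\le V$.

Each open item has a set that misses $R(C)$. By Helly's theorem again, that set misses $R(J_i)$ for some $J_i\subseteq C$ with $|J_i|\le d+1$.

Ask $J_i$ for a uniformly random open item. With probability $\min\{1,(d+1)/V\}$, also ask all of $C$ and close every item whose list passes. The set ruled out by such an item excludes $\theta^*$. So the final output is an $\varepsilon$-shortlist.

A failure at least halves the number of patterns, and a sweep in a clean round at least halves the number of open items. As in Appendix B, the expected number of rounds is
$$O\big(\log H+(1+V/d)\log N\big).$$
Each round costs at most $2(d+1)$ labels in conditional expectation, which proves (a).

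**Part (b).** Every posterior is log-concave. Alternate between the following two steps.

1. Ask comparisons for as long as one exists whose minority sign has posterior probability at least $0.01$.
2. Ask a smallest certificate $C$, with $\varepsilon=0$, for the posterior mean $\bar\theta$.

Each label in the first step has conditional entropy bounded below by a constant. The total entropy is at most $\log H$, so these steps use $O(d\log N)$ labels in expectation. In the second step, Fact 1 shows that $\bar\theta$ is generic and has all the majority signs.

Fix a prompt $x$. Let $p_a$ be the posterior probability of $O_{x,a}$, and define
$$\Psi_x=\min_{a_0}\sum_{a\ne a_0}\sqrt{p_a}.$$
This is concave in the posterior, so no query increases its expectation.

Let $\bar a$ be the best response under $\bar\theta$, and take $a\ne\bar a$ with $p_a>0$. The set $O_{x,a}$ misses $R(C)$, so the conditional mean on $O_{x,a}$ violates some $z\in C$. By Fact 1, $z$ fails with probability at least $1/e$ given $O_{x,a}$. Its unconditional failure probability is below $0.01$.

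It follows that $p_a\le e/100$. Also, the posterior probability $p_a'$ after asking $z$ satisfies
$$\mathbb E\sqrt{p_a'}=\sqrt{p_a}\sum_{y=\pm1}\sqrt{\Pr[y]\Pr[y\mid O_{x,a}]}\le\big(0.1+\sqrt{1-1/e}\big)\sqrt{p_a}\le0.9\sqrt{p_a}.$$
By concavity, the same bound holds after asking all of $C$.

If $\bar a$ is a posterior mode, then $\sum_{a\ne\bar a}\sqrt{p_a}=\Psi_x$. Otherwise $p_{\max}\le e/100$, and
$$\Psi_x\ge\frac{1-p_{\max}}{\sqrt{p_{\max}}}\ge34\sqrt{p_{\max}}.$$
In both cases $\sum_{a\ne\bar a}\sqrt{p_a}\le1.03\,\Psi_x$. So each certificate multiplies $\mathbb E\Psi_x$ by at most $0.93$.

Initially $\sum_x\Psi_x\le N$. Choosing a posterior mode at every prompt errs with conditional probability at most $\sum_x\Psi_x$. Hence $O(\log(N/\delta))$ certificates suffice. ∎

## D Proof of Theorem 4

We first find a $5$-shortlist, and then estimate reward differences within it.

**Stage 1.** Put
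$$\tau=\frac1{8\sqrt{12d}},\qquad \Theta^*=\theta^*+\frac{\tau}{4S}(\Theta-\theta^*).$$
Every comparison satisfies $|z^\top(\theta-\theta^*)|\le\tau$ on $\Theta^*$, and (2) holds for some $M=O(d\log(2Sd))$. Give item $(x,a,a')$ the two convex sets
$$\{\theta\in\Theta:\operatorname{gap}_\theta(x,a)<\tfrac12\},\qquad\{\theta\in\Theta:r_\theta(x,a')-r_\theta(x,a)>4\}.$$
Run SCS with BTL certificates and the regions $R'(C)$. Keep the same center until $P$ changes, and halt after $M$ cuts of $P$. We make two further changes.

*Clear comparisons.* Ask $z$ a total of $O(\log(N/\delta))$ times, and store the result. Declare a pass if the positive frequency exceeds $\sigma(3/2)$.

By Hoeffding's inequality, with probability $1-\delta/3$, every pass has $z^\top\theta^*\ge5/4$ and every failure has $z^\top\theta^*\le7/4$. On $\Theta^*$, a pass then gives $z^\top\theta\ge1$, and a failure gives $z^\top\theta<2<z^\top\bar\theta$.

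*Close comparisons.* At each new center, take a spanner of the close comparisons (Fact 4). Ask each of its members $z$ a total of $O(\tau^{-2}\log(2Md/\delta))$ times. Compare the positive frequency with the interval
$$[\sigma(z^\top\bar\theta-2\tau),\ \sigma(z^\top\bar\theta+2\tau)].$$
Since $|z^\top\bar\theta|\le2$, Hoeffding's inequality shows that the following hold at all centers with probability $1-\delta/3$.

- A frequency above the interval implies $z^\top(\theta^*-\bar\theta)\ge\tau$, and a frequency below it implies $z^\top(\theta^*-\bar\theta)\le-\tau$. In either case we cut $P$ through $\bar\theta$, retaining $\Theta^*$, and take a new center.
- If all frequencies lie in their intervals, every spanner member satisfies $|z^\top(\theta-\bar\theta)|\le4\tau$ on $\Theta^*$. Every close comparison then satisfies the bound $4\tau\sqrt{12d}=1/2$.

We proceed to Step 2 only in the second case. There, each center $c$ violates some linear constraint defining $R'(C)$, and we cut through $c$ parallel to that constraint. Constraints from close comparisons already hold on $\Theta^*$, so only clear comparisons enter $J_i$.

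The argument of Appendix B now applies. On $\Theta^*$, the best response has gap at most $\tau<1/2$, so it is kept. Every kept response has gap at most $4+\tau\le5$. The expected cost is
$$O\Big(\big(V_{\rm BTL}\log N+M\sqrt{V_{\rm BTL}}+Md^2+\log N\big)\log\frac{NMd}{\delta}\Big).$$
Since $M\sqrt{V_{\rm BTL}}\le M^2+V_{\rm BTL}$, this has the stated form.

**Stage 2.** Every comparison within a shortlist has $|z^\top\theta^*|\le5$. Take a spanner $z_1,\dots,z_q$ of these comparisons, with $q\le12d$, and ask each member $n$ times. Let $\hat\mu_j$ be the logit of the positive frequency, clipped to $[-6,6]$.

The clipped logit is Lipschitz, so the bounded-differences inequality shows that $\hat\mu_j$ is sub-Gaussian with variance proxy $O(1/n)$. Around any point of $[\sigma(-5),\sigma(5)]$, its first-order Taylor remainder is bounded by a constant times the squared displacement. Hence $|\mathbb E\hat\mu_j-z_j^\top\theta^*|=O(1/n)$.

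Write each comparison within a shortlist as $z=\sum_jb_jz_j$ with $\|b\|_2\le1$. By independence and a union bound, with probability $1-\delta/3$ all these comparisons satisfy
$$\Big|\sum_jb_j\hat\mu_j-z^\top\theta^*\Big|=O\Big(\sqrt{\frac{\log(N/\delta)}n}+\frac{\sqrt d}{n}\Big).$$
This is at most $\varepsilon/2$ for some $n=O(\varepsilon^{-2}\log(N/\delta)+d)$.

At each prompt, fix one member of the shortlist. Return the member with the largest estimated reward relative to it. This policy has gap at most $\varepsilon$, and the stage uses at most $12dn$ labels. ∎

## E Some Useful Results

**Fact 1 (Grünbaum's inequality; see [20]).** Under a log-concave density on $\mathbb R^d$, every closed halfspace containing the mean has probability at least $1/e$.

**Fact 2 (Helly's theorem and cell counting).** A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $(n+1)^d$ cells.

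**Fact 3 ([21]).** Start from a ball or half-ball, and repeatedly cut by a hyperplane through the most recently computed center. Random sampling computes a center of every successive body, with total failure probability at most $\delta$. The running time is polynomial in $d$, the number of cuts, and $\log(1/\delta)$.

**Fact 4 (Volumetric spanners [22]).** Every finite set $Z\subset\mathbb R^d$ has a subset of at most $12d$ vectors such that each $z\in Z$ is a linear combination of them whose coefficient vector has Euclidean norm at most one.
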